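# HOW LONG CAN ATTENTION TEMPERATURES PRESERVE IN-CONTEXT TASKS WITH FINITE SEEDS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signed combination of two attention temperatures preserves linear–quadratic tasks on the sphere under recursive pretraining, provided that generation uses infinite contexts. We determine the lifetime of such corrections when each task is generated from a large but finite number $m$ of seed examples. Teachers are trained by population gradient flow, and a rule combines a fixed finite set of calibrated temperatures, with weights shared across tasks. With two temperatures, tasks drift away from their ancestors within $O(m)$ generations. We construct an eleven-temperature rule whose mean-squared drift over $R$ generations is $\Theta(\min\{1,1/m+R/m^2\})$ in every fixed dimension. No rule does better in order, even if its weights change at every generation. The critical seed growth is therefore $\sqrt r$ at generation $r$. For stable rules, the same barrier applies to the task law: beyond it, either a task component loses its share of the energy, or the energy concentrates on rare tasks and fixed-budget SGD fails.

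## 1 INTRODUCTION

In-context learning (ICL) is acquired from a distribution of tasks. In recursive pretraining, each model produces the tasks on which its successor is trained. Anonymous (2027) analyzes this loop for softmax attention on linear–quadratic tasks and shows that ordinary generation erases the quadratic component at fixed training time. Theorem 5 of that paper supplies a remedy: a signed combination of predictions at two temperatures returns each task unchanged.

The remedy is exact for population contexts. With $m$ seed examples, that paper bounds the one-step mean-squared error by $O(1/m)$. It proves approximation over a fixed horizon, with constants depending on the horizon (Propositions E.2–E.3). It gives neither a lower bound nor a guarantee over infinitely many generations. We ask:

*For how many generations can temperature correction preserve tasks from finite seeds?*

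Adding the one-step errors suggests $m$ generations. But sampling error has two parts. The part outside the task family can be damped by later generations, while the part inside accumulates. Softmax computes its numerator and denominator from the same sample, so their fluctuations can be made to cancel in the accumulating directions. Our contributions are as follows.

- **A quadratic lifetime.** Eleven fixed temperatures preserve the tasks, their law and the clean risk for order $m^2$ generations. With a sufficiently long initial seed, growth $r^\alpha$ for any $\alpha>1/2$ gives a guarantee over all generations (Theorem 1).
- **A matching lower bound.** For every fixed finite set of temperatures and all shared weights, tasks drift from their ancestors within $O(m^2)$ generations. For two temperatures, this happens within $O(m)$ generations (Theorem 2).
- **Collapse despite correct energies.** Past the threshold, a stable rule that retains both task components sends almost every task toward zero. A fixed-budget SGD learner then has the risk of the zero predictor (Theorem 3).

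All results concern teachers trained by population gradient flow, a fixed dimension, and sufficiently long seeds.

## 2 RELATED WORK

**In-context learning.** Collins et al. (2024) analyze softmax attention as a smoother with a learned window. The closest work to ours is Anonymous (2027), from which we take the model, the task law, the recursive protocol and the idea of signed temperature calibration. That calibration matches mean responses. Ours also matches products of responses, which control the sampling noise.

**Model collapse.** Shumailov et al. (2024) show that recursive Gaussian fitting needs superlinear sample growth to keep its error bounded. Xu et al. (2025) extend this random-walk picture to broad classes of parametric estimators. They also discuss a variance estimate that vanishes in probability while its mean-squared error diverges, a scalar analogue of Theorem 3. Fu et al. (2025) obtain guarantees for recursive ICL by mixing in real data, which we do not use. Our labels are noiseless, so least squares on the known task family would preserve tasks exactly (compare Dohmatob et al., 2024). The lower bounds below are thus limits of temperature correction and are not information-theoretic.

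**Kernel smoothing.** Combining bandwidths to cancel bias is classical (Schucany & Sommers, 1977). Delyon & Portier (2016) show that dividing by a kernel density estimate can cancel the leading error of Monte Carlo integration. In their smooth case, the asymptotic variance is of order $m^{-2}h^{-D}$, for a shrinking bandwidth $h$ in dimension $D$. We use the same kind of numerator–denominator cancellation, but obtain it at fixed bandwidths on a finite-dimensional family. We also make the operator contract every other direction, which iteration requires.

## 3 PRELIMINARIES

**Tasks.** Fix $d\ge2$, and let $\nu$ be uniform on $\mathbb S^{d-1}$. Unmarked norms and inner products are those of $L^2(\nu)$. Let $\Pi_k$ project onto the space $H_k$ of spherical harmonics of degree $k$. Put $\Pi=\Pi_1+\Pi_2$ and $\Pi_\perp=I-\Pi$.

Fix $p_0\in(0,1)$. The original task $f_0\sim P_0$ lies in $H_1\oplus H_2$. Its two components are independent and uniform on spheres of squared radii $1-p_0$ and $p_0$. This is Assumption 4.2 of Anonymous (2027).

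**Model and training.** With $\theta=(\boldsymbol Q,\boldsymbol K,\boldsymbol u,\xi)$, the prediction from examples $(z_i,y_i)$ at a query $x$ is
$$\xi\,\frac{\sum_i y_ie^{s_i}}{\sum_i e^{s_i}},\qquad s_i=(\boldsymbol Qx)^\top(\boldsymbol Kz_i+\boldsymbol uy_i).$$
The teacher $\theta_r$ starts from $(I,I,0,0)$ and follows gradient flow for a fixed time $T>0$. Its loss is half the mean-squared error on $P_{r-1}$, with context averages replaced by integrals. The clean risk $\mathcal R(\theta)$ is the mean-squared error on $P_0$, so the zero predictor has risk one.

Training gives $\boldsymbol Q=\boldsymbol K=\sqrt{\beta_r}I$, $\boldsymbol u=0$ and $\xi>0$ (Lemma A.2). At temperature $\beta_r/\gamma$, the teacher therefore outputs $\xi$ times the *view at scale* $\gamma$,
$$\widehat K_\gamma f(x)=\frac{\sum_{i=1}^m e^{\gamma x^\top z_i}f(z_i)}{\sum_{i=1}^m e^{\gamma x^\top z_i}},\qquad z_1,\dots,z_m\overset{\rm iid}{\sim}\nu .$$

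**Recursive generation.** A *rule* consists of fixed scales $0<\gamma_1<\dots<\gamma_J$ and weights $\lambda_r\in\mathbb R^J$. The weights may depend on $r$, on the seed lengths and on the laws $P_0,\dots,P_{r-1}$. They may not depend on an individual task or seed.

Generation $r$ draws a fresh seed of length $m_r$, shared by all views, and sets
$$G_r=\sum_j\lambda_{r,j}\widehat K_{\gamma_j},\qquad g_r=G_rg_{r-1},\qquad N_r=\mathbb E\|g_r\|^2,\qquad f_r=g_r/\sqrt{N_r}.$$
Here $g_0=f_0$, we require $N_r>0$, and $P_r$ is the law of $f_r$. The case $J=2$ is calibrated generation by Algorithm 1 of Anonymous (2027). Seed lengths are nondecreasing throughout. Define
$$E_k(r)=\mathbb E\|\Pi_kf_r\|^2,\qquad S_R=\sum_{r\le R}m_r^{-2},\qquad U_R=\sum_{r\le R}m_r^{-1}.$$
Let $\mathcal D$ be the 2-Wasserstein distance between task laws for the supremum norm.

**Responses.** We use the Funk–Hecke formula and the addition theorem (Atkinson & Han, 2012). Let $\varphi_k$ be the degree-$k$ Gegenbauer polynomial for $\mathbb S^{d-1}$, with $\varphi_k(1)=1$. A kernel $F(x^\top z)$ multiplies $H_k$ by $\int F(x^\top z)\varphi_k(x^\top z)\,d\nu(z)$. The average of $h(x)h(z)$ over an orthonormal basis of $H_k$ is $\varphi_k(x^\top z)$.

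Let $Z_s(\gamma)$ be the mean of $e^{\gamma z_1}$ on $\mathbb S^{s-1}$. The population view $K_\gamma$ has kernel $\kappa_\gamma(x,z)=e^{\gamma x^\top z}/Z_d(\gamma)$. It multiplies $H_k$ by the Bessel ratio
$$\mu_k(\gamma)=\frac{I_{d/2-1+k}(\gamma)}{I_{d/2-1}(\gamma)}=\frac{\gamma^k}{\pi_k}\frac{Z_{d+2k}(\gamma)}{Z_d(\gamma)},\qquad n_k=d+2k,\quad \pi_k=n_0\cdots n_{k-1}.\tag{1}$$
Thus $\mu_k$ has the parity of $k$ and vanishes to order exactly $k$ at zero. The Bessel recurrence gives
$$\mu_k-\mu_{k+2}=n_k\,\mu_{k+1}/\gamma.\tag{2}$$
For $\gamma>0$, the ratio $\mu_{k+1}/\mu_k=(\log Z_{n_k})'$ lies in $(0,1)$ and is strictly increasing. Since $|\varphi_k|\le1$, each derivative of $\mu_k$ is bounded on compact intervals, uniformly in $k$.

For a function $F$ of the scale, write $\lambda[F]=\sum_j\lambda_jF(\gamma_j)$. The population generator $G_\infty=\sum_j\lambda_jK_{\gamma_j}$ multiplies $H_k$ by $M_k=\lambda[\mu_k]$.

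Positive constants $c,C,m_0$ may depend on $d$, $p_0$, the scales and the constants in stated assumptions. They never depend on the horizon or the seed schedule.

## 4 MAIN RESULTS

### 4.1 Preserving Tasks with Eleven Temperatures

Take a task $f\in H_\ell$ and an output direction $g\in H_k$. To first order, the sampling error of $\langle g,Gf\rangle$ is the seed average of
$$\sum_{n\le \ell+k}\lambda[\mu_k-\mu_\ell\mu_n]\,\Pi_n(fg).\tag{3}$$
The sum is finite, so finitely many linear conditions make it vanish. The next lemma shows that these conditions are compatible with contraction in all other degrees.

**Lemma 4.1** (Stable cancellation). *For every $d\ge2$, there are eleven scales and $\lambda^*\in\mathbb R^{11}$ such that*
$$\lambda^*[\mu_\ell\mu_n]=1\quad(\ell\in\{1,2\},\ 0\le n\le\ell+2),\qquad \sup_{k\notin\{1,2\}}|\lambda^*[\mu_k]|<1.\tag{4}$$

An $O(1/m)$ adjustment of $\lambda^*$ then removes the finite-seed bias.

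**Theorem 1** (Quadratic lifetime). *For the scales of Lemma 4.1, there are weights $\lambda(m)$, depending only on $d$ and $m$, and $s_0>0$ with the following property. Use $\lambda_r=\lambda(m_r)$, and suppose $S_R\le s_0$. Then, for every $r\le R$:*

*1. The tasks and their laws satisfy*
$$\mathcal D(P_r,P_0)^2\le\mathbb E\|f_r-f_0\|_\infty^2\le C\,(1/m_1+S_R).$$

*2. The clean risk satisfies*
$$|\mathcal R(\theta_{r+1})-\mathcal R(\theta_1)|\le C_T\,(1/m_1+S_R).$$

Each generation still makes a mean-squared error of order $1/m$. Only a part of order $1/m^2$ accumulates.

### 4.2 Seed Lengths Needed to Preserve Tasks

One might hope to cancel the next order by adding more views. No finite set of scales allows this.

**Theorem 2** (Lower bound for all weights). *Fix any finite set of scales. There are $c,m_0>0$ such that the following hold for all weights, all schedules with $m_1\ge m_0$, and all $R\ge1$.*

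*1. The drift satisfies*
$$\mathbb E\|f_R-f_0\|^2\ge1-e^{-cS_R},\qquad \mathbb E\|f_1-f_0\|^2\ge c/m_1.$$

*2. If $J\le2$, then*
$$\mathbb E\|f_R-f_0\|^2\ge\min\{p_0,1-p_0\}\,(1-e^{-cU_R}).$$

The mean-squared drift is always at most $4$. For a constant large seed length $m$, the eleven-view rule therefore has
$$\max_{r\le R}\mathbb E\|f_r-f_0\|^2\asymp\min\Big\{1,\ \frac1m+\frac R{m^2}\Big\},$$
and no fixed set of scales improves this order.

Now let $m_r=\lceil Ar^\alpha\rceil$ with $A$ large. If $\alpha>1/2$, the eleven-view drift is $O_\alpha(1/A)$ over all generations. If $0\le\alpha\le1/2$, every rule has $\liminf_r\mathbb E\|f_r-f_0\|^2\ge1$. Two views fail for every $0\le\alpha\le1$.

### 4.3 Task Laws and ICL Risk beyond the Threshold

Individual tasks could drift while their law remains intact. We exclude this for rules that damp the unwanted degrees, including the rule of Theorem 1.

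**Assumption 4.2** (Stability). There are $q<1$ and $\Lambda<\infty$ such that each $\lambda_r$ can be rescaled to satisfy $\min\{|M_1|,|M_2|\}=1$, $|\lambda_r|\le\Lambda$, and $|M_k|\le q$ for $k\notin\{1,2\}$.

Positive rescaling does not change $f_r$. Define the first-order defects $\Delta_\ell=\lambda[\mu_\ell(1-\mu_{2\ell})]$ for $\ell=1,2$.

**Theorem 3** (Loss of composition or amplitude). *Suppose Assumption 4.2 holds. Fix $p>0$, and let $m_1\ge m_0$.*

*1. For every $\delta\in(0,1)$, there are $c_\delta,m_\delta>0$ such that, if $m_1\ge m_\delta$ and $E_1(r),E_2(r)\ge p$ for $0\le r\le R$, then*
$$\mathbb E\|\Pi f_R\|\le\delta+(1-\delta)e^{-c_\delta S_R},\qquad \mathbb E\|\Pi_\perp f_R\|_\infty^2\le C/m_1.$$

*2. With no condition on the component energies,*
$$\max_{r\le R}\mathcal D(P_r,P_0)\ge c\min\{1,S_R\}.$$

*3. Suppose $m_r\to\infty$, $S_R\to\infty$, and $E_1(r),E_2(r)\ge p$ for all $r$. Then $\mathbb E\|f_r\|_\infty\to0$. Train a fresh model on $P_r$ by SGD from $\xi=0$, with fixed context length, batch size, step sizes and number of steps. Its clean risk tends to one in probability.*

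*If the rescaled weights also keep $|\Delta_1|$ and $|\Delta_2|$ bounded away from zero, all three statements hold with $U_R$ in place of $S_R$.*

In part 3, the law has unit energy and both components keep a fixed share of it. That energy sits on tasks too rare for the learner to sample.

**Remark 4.3.** The experiments of Anonymous (2027) use $d=3$ and scales $(4,8)$. For the calibrated weights, (2) gives $M_0\approx0.91$, $M_3\approx0.83$, and $|M_k|<0.71$ for $k\ge4$. It also gives $\Delta_1\approx0.035$ and $\Delta_2\approx0.58$. The $U_R$ version of Theorem 3 therefore applies to this rule in our setting. Stability is not automatic: the scales $(1,2)$, also suggested there, give $M_0\approx-3.25$ when $d=3$.

## 5 DISCUSSION AND CONCLUSION

With population contexts, two calibrated temperatures are already exact. With finite seeds, further temperatures extend the lifetime from order $m$ to order $m^2$, and a second-order fluctuation prevents any further gain.

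These results have limits. Our weights approximate high-order finite differences, so the constants may be very large, and we make no claim about practical seed lengths. We do not claim that eleven views are necessary. The lower bounds do not cover scales that vary with $m$, seed-dependent weights or designed seeds. Teachers trained by SGD would add an anisotropy error that we have not analyzed.

# A PROOF OF THEOREM 1

We state two supporting lemmas, prove the theorem, and then prove the lemmas, including Lemma 4.1.

Write $K_j=K_{\gamma_j}$ and $\kappa_j=\kappa_{\gamma_j}$. For a continuous $f$, define the centered averages
$$A_j(x)=\frac1m\sum_i\kappa_j(x,z_i)\{f(z_i)-K_jf(x)\},\qquad B_j(x)=\frac1m\sum_i\kappa_j(x,z_i)-1.$$
Then $1+B_j\ge e^{-2\gamma_j}$, and
$$\widehat K_{\gamma_j}f-K_jf=\frac{A_j}{1+B_j}=A_j-\frac{A_jB_j}{1+B_j}=A_j-A_jB_j+\frac{A_jB_j^2}{1+B_j}.\tag{5}$$
For $\|f\|_\infty\le1$, both averages have bounded independent summands. Each of their fixed-order $L^s$ norms over the seed is therefore $O(m^{-1/2})$, uniformly in $x$.

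**Lemma A.1** (One generation). *Put $\bar G=\mathbb EG$.*

*1. We have $\|G_\infty f\|_\infty\le C|\lambda|\|f\|$, $\|Gf\|_\infty\le C|\lambda|\|f\|_\infty$, and $\mathbb E\|Gf-G_\infty f\|_\infty^2\le C|\lambda|^2\|f\|^2/m$.*

*2. The operator $\bar G$ multiplies $H_k$ by a scalar $\bar M_k$, linear in $\lambda$, with $\sup_k|\bar M_k-M_k|\le C|\lambda|/m$.*

*3. Every bounded nonnegative $O(d)$-invariant quadratic form is $V(f)=\sum_kv_k\|\Pi_kf\|^2$ with $v_k\ge0$. If $V$ is such a form, so is*
$$f\mapsto\mathbb EV(Gf)=V(\bar Gf)+\mathbb EV(Gf-\bar Gf).$$

**Lemma A.2** (Training). *Let $P$ be a unit-energy law of uniformly bounded continuous tasks, invariant under $O(d)$ and under $f\mapsto-f$. Training on $P$ gives $(\sqrt\beta I,\sqrt\beta I,0,\xi)$ with $\beta,\xi>0$. The resulting clean risk is a $C_T$-Lipschitz function of the energies $(E_k)\in\ell^1$.*

Generation preserves the hypotheses of Lemma A.2, so the lemma applies to every $P_r$.

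### A.1 Proof of the theorem

**1. Removing the bias.** The matrix $(\mu_\ell(\gamma_j))_{\ell,j\le2}$ is invertible because $\mu_2/\mu_1$ is strictly increasing. For large $m$, Lemma A.1(2) lets us change the first two entries of $\lambda^*$ by $O(1/m)$ so that $\bar M_1=\bar M_2=1$. This defines $\lambda(m)$.

By (4), there is $\vartheta<1$ such that $\bar M_k^2\le\vartheta$ for all other $k$ and all large $m$. A small $s_0$ makes every $m_r$ large enough.

**2. Cancelling the first-order error.** Let $f\in H_\ell$ and $g\in H_k$, with $\ell,k\in\{1,2\}$. Then $\langle g,\sum_j\lambda_j^*A_j\rangle$ is the seed average of
$$\sum_j\lambda_j^*\{\mu_k(\gamma_j)fg-\mu_\ell(\gamma_j)K_j(fg)\}.$$
This function is (3), which vanishes by (4). The remaining term $A_jB_j/(1+B_j)$ in (5) has mean square $O(m^{-2})$. So does the effect of replacing $\lambda^*$ by $\lambda(m)$. Hence
$$\mathbb E\|\Pi(Gf-f)\|^2\le C\|f\|^2/m^2\qquad(f\in H_1\oplus H_2).\tag{6}$$

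**3. Accumulation.** Put $x_r=\mathbb E\|\Pi g_r-f_0\|^2$ and $y_r=\mathbb E\|\Pi_\perp g_r\|^2$. By Step 1, $\Pi g_r$ is a martingale, so $N_r=1+x_r+y_r$.

Its increment is $\Pi(G_r-\bar G_r)g_{r-1}$. Apply (6) to $\Pi g_{r-1}$ and Lemma A.1 to $\Pi_\perp g_{r-1}$. Together with Lemma A.1(3), this gives
$$x_r\le x_{r-1}+\frac{CN_{r-1}}{m_r^2}+\frac{Cy_{r-1}}{m_r},\qquad y_r\le\vartheta y_{r-1}+\frac{CN_{r-1}}{m_r}.$$

Define $\omega_r=\sum_{s\le r}\vartheta^{r-s}/m_s$. Then $\omega_r\le C/m_1$, and Young's convolution inequality gives $\sum_{r\le R}\omega_r^2\le CS_R$.

Suppose $N_s\le2$ for all $s<r$. Then $y_s\le C\omega_s$ for $s\le r$, and Cauchy–Schwarz gives $x_r\le CS_R$. Thus $N_r\le1+C(s_0+\sqrt{s_0})\le2$ for small $s_0$. By induction,
$$\mathbb E\|g_r-f_0\|^2=N_r-1\le C(1/m_1+S_R)\qquad(r\le R).\tag{7}$$

**4. Supremum norm and risk.** Decompose
$$g_r-f_0=(G_r-G_{r,\infty})g_{r-1}+G_{r,\infty}(g_{r-1}-f_0)+(G_{r,\infty}-I)f_0.$$
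By Lemma A.1 and (7), each term has mean-squared supremum norm at most $C(1/m_1+S_R)$. Moreover,
$$\|f_r-f_0\|_\infty\le\|g_r-f_0\|_\infty+(N_r-1)\|f_0\|_\infty.$$
This proves part 1.

The martingale property gives $\mathbb E\|\Pi_kg_r\|^2\ge E_k(0)$ for every $k$. These differences sum to $N_r-1$. Therefore $\sum_k|E_k(r)-E_k(0)|\le2(N_r-1)$, and Lemma A.2 proves part 2. ∎

### A.2 Construction of the eleven views

*Proof of Lemma 4.1.* We first solve the problem with derivatives at scale zero, and then replace derivatives by views.

**1. A linear system.** Consider the functional $\mathcal JF=\sum_{i=0}^{10}b_iF^{(i)}(0)/i!$, and write $t_{kl}=\mathcal J(\mu_k\mu_l)$. Evaluating $n_kn_l\mu_{k+1}\mu_{l+1}/\gamma$ in two ways by (2) gives
$$n_l(t_{k,l+1}-t_{k+2,l+1})=n_k(t_{k+1,l}-t_{k+1,l+2}).$$
Call this identity $\mathsf R_{kl}$. It holds for any linear functional. Impose the eleven equations
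$$t_{00}=t_{09}=0,\qquad t_{01}=t_{12}=t_{23}=t_{02}=t_{11}=t_{22}=t_{24}=1,\qquad t_{14}=t_{15}=1+\eta.\tag{8}$$
The identities $\mathsf R_{01},\mathsf R_{12},\mathsf R_{02},\mathsf R_{03}$ give, respectively,
$$t_{13}=1,\qquad t_{33}=1,\qquad t_{03}=1-\eta n_0/n_2,\qquad t_{04}=1-\eta n_0/n_3.\tag{9}$$
Thus (8) implies all the equalities in (4).

By (1), the equation $t_{09}=0$ means $b_9=0$. Parity then gives $t_{kl}=b_{k+l}/(\pi_k\pi_l)$ whenever $k+l\in\{7,10\}$. Consequently,
$$t_{k,l+1}=(n_k/n_l)\,t_{k+1,l}\qquad(k+l+1\in\{7,10\}).\tag{10}$$
Also $t_{0k}=0$ for $k\ge11$. We compute the remaining multipliers at $\eta=0$.

**2. Odd degrees.** By (10), we may write $t_{34}=n_4\sigma$, $t_{25}=n_2\sigma$ and $t_{16}=n_1n_2\sigma/n_5$. The identity $\mathsf R_{13}$ reads
$$4=(n_3n_4-n_1n_2)\sigma=8(d+5)\sigma.$$
Then $\mathsf R_{04}$ and (10) give
$$t_{05}=1-\frac{48}{n_4n_5},\qquad t_{07}=\frac{n_0n_1n_2}{2(d+5)n_5n_6}.$$
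Both lie in $(0,1)$.

**3. Even degrees.** Write $t_{35}=1-n_1a$ and $t_{37}=n_3b$. From $\mathsf R_{23}$, $\mathsf R_{14}$ and (10),
$$t_{44}=1-\frac{n_1n_2}{n_3}a,\qquad t_{26}=1-n_4a,\qquad t_{46}=n_6b,\qquad t_{55}=\frac{n_5n_6}{n_4}b.$$
The identities $\mathsf R_{34}$ and $\mathsf R_{25}$ become
$$n_1a+n_6b=\tfrac12,\qquad n_3a+n_4b=\tfrac12.$$
The determinant is $-8(d+7)$, and the solution is $a=b=1/(4(d+7))$. With (10), this yields
$$0<t_{0,10}<t_{19}<t_{28}<t_{37}<\tfrac14<t_{26}<\tfrac34 .$$

Next, $\mathsf R_{16}$ gives
$$t_{17}=t_{37}+\frac{n_1}{n_6}(t_{26}-t_{28})=1-\frac{d^3+44d^2+716d+3184}{4(d+7)n_6n_7}.$$
Expanding the product shows that
$$n_4n_5n_6n_7-d(d^3+44d^2+716d+3184)=1920(d+7).$$
Hence $\mathsf R_{05}$ gives
$$t_{06}=t_{26}+\frac{n_0}{n_5}(1-t_{17})=1-\frac{480}{n_5n_6n_7}\in(0,1).$$
Finally, $\mathsf R_{07}$ gives $t_{08}=t_{28}+(n_0/n_7)(t_{17}-t_{19})$. Therefore
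$$0<t_{08}<t_{28}+t_{17}<t_{37}+t_{26}<1.$$

**4. Solvability and strict contraction.** The elimination above divides only by nonzero numbers depending on $d$. If all right-hand sides in (8) are zero, the same elimination gives $t_{00}=\dots=t_{0,10}=0$. Since $\mu_k$ vanishes to order exactly $k$, this forces $\mathcal J=0$.

Thus (8) is an invertible system, and its solution is continuous in $\eta$. Fix a small $\eta>0$. By (9) and Steps 2–3, $\sup_{k\notin\{1,2\}}|t_{0k}|<1$.

**5. Passing to views.** Take $\gamma_j=j\epsilon$ for $1\le j\le11$, with $11\epsilon\le1$. Let $\mathcal I_\epsilon F$ be the polynomial of degree at most ten that interpolates $F$ at these points. Then $F\mapsto\mathcal J(\mathcal I_\epsilon F)$ has the form $\lambda[F]$.

By Rolle's theorem, every derivative of $F-\mathcal I_\epsilon F$ of order at most ten has a zero in $[0,11\epsilon]$. Hence
$$|\mathcal J(\mathcal I_\epsilon F)-\mathcal JF|\le C\epsilon\max_i|b_i|\,\sup_{[0,1]}|F^{(11)}|.$$
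For small $\epsilon$, system (8) therefore remains invertible for the new functional, and its solution converges to the previous one as $\epsilon\to0$. The multipliers converge uniformly in $k$, because the derivatives of $\mu_k$ are uniformly bounded. Fixing a small $\epsilon$ proves (4), with $t_{13}=1$ again supplied by $\mathsf R_{01}$. ∎

### A.3 Proofs of the supporting lemmas

*Proof of Lemma A.1.* The first two bounds hold because $\kappa_j$ is bounded and each view is an average of labels. Let $\nu_m$ be the empirical seed measure. Expanding the exponential in tensor powers gives
$$\sup_x\Big|\int e^{\gamma x^\top z}f(z)\,d(\nu_m-\nu)\Big|\le\sum_{n\ge0}\frac{\gamma^n}{n!}\Big|\int z^{\otimes n}f(z)\,d(\nu_m-\nu)\Big|.$$
Each tensor average has root mean square at most $\|f\|/\sqrt m$. Applying this to $f$ and to $1$ gives $\mathbb E\|A_j\|_\infty^2\le C\|f\|^2/m$ and $\mathbb E\|B_j\|_\infty^2\le C/m$. Equation (5) now proves part 1.

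The spaces $H_k$ are pairwise inequivalent, absolutely irreducible representations of $O(d)$. Any bounded operator commuting with $O(d)$ is therefore scalar on each of them. This applies to $\bar G$ and to the forms in part 3, all extended from continuous functions to $L^2$ by part 1. Finally, $\mathbb EA_j=0$ and $\mathbb E|A_jB_j|\le C\|f\|/m$, so (5) gives the bound in part 2. ∎

*Proof of Lemma A.2.* The symmetry reduction is that of Anonymous (2027, Lemma C.2). At $\boldsymbol u=0$, the sample gradient in $\boldsymbol u$ is odd in $f$, so it has mean zero. At scalar $\boldsymbol Q=\boldsymbol K$, the two matrix gradients are equal and scalar, by orthogonal invariance. The flow thus reduces to
$$\dot\xi=-\partial_\xi L,\qquad\dot\beta=-\frac{2\beta}d\partial_\beta L,\qquad L=\frac12\sum_kE_k(\xi\mu_k(\beta)-1)^2.$$
Since $\int_0^T|\dot\theta|^2dt\le1/2$, the trajectory stays in a bounded set depending only on $d$ and $T$. The equation for $\beta$ keeps it positive. Also $\dot\xi>0$ whenever $\xi=0$, so $\xi(T)>0$.

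The vector field is linear in $(E_k)$, and $\mu_k,\mu_k',\mu_k''$ are uniformly bounded on the relevant interval. Gronwall's inequality makes $(\beta(T),\xi(T))$ Lipschitz in $(E_k)\in\ell^1$. The clean risk is a smooth function of this pair. ∎

# B PROOF OF THEOREM 2

We bound fluctuations from below by tilting the seed distribution, as in Chapman & Robbins (1951). Using two opposite tilts isolates the second-order term.

For a task $f$ and a unit-norm harmonic $h$ of positive degree, define
$$a_j=K_j(fh)-K_jf\cdot K_jh,\qquad D_1=\sum_j\lambda_ja_j,\qquad D_2=-\sum_j\lambda_ja_j\,K_jh.$$
For $f\in H_\ell$, $g\in H_k$ and $h\in H_n$, self-adjointness of $K_j$ gives
$$\langle g,D_1\rangle=\lambda[\mu_k-\mu_\ell\mu_n]\int fgh\,d\nu.\tag{11}$$
We identify a quadratic form with its symmetric operator.

**Lemma B.1** (Fluctuations). *Let $Y=\langle g,Gf\rangle+V(Gf)$ and $\psi=g+2VG_\infty f$. Put $T_1=\langle\psi,D_1\rangle$ and $T_2=\langle\psi,D_2\rangle+V(D_1)$. For $m\ge\|h\|_\infty^2$,*
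$$2\sqrt{\operatorname{Var}Y}\ge|T_i|\,m^{-i/2}-C_hm^{-3/2}\qquad(i=1,2).$$
*The constant is uniform over bounded $|\lambda|$, $\|f\|_\infty$, $\|g\|$ and $\|V\|_{\rm op}$.*

**Lemma B.2** (Nondegeneracy). *Let $\lambda\ne0$, $f\in H_1\oplus H_2$, and $\psi=\alpha_1\Pi_1f+\alpha_2\Pi_2f\ne0$.*

*1. Some $h$ satisfies $\Pi D_1=0$ and $\langle\psi,D_2\rangle\ne0$.*

*2. Let $\ell$ be the largest degree present in $\psi$. Some $h$, depending only on $\Pi_\ell f$, satisfies $\langle\psi,D_1\rangle=c_f\alpha_\ell\Delta_\ell$ with $c_f>0$.*

### B.1 Proof of the theorem

**1. One generation.** Fix $\ell\in\{1,2\}$ and a unit $f\in H_\ell$. For each unit $\lambda$, Lemma B.2 supplies $h$ with $\langle f,D_2\rangle\ne0$. By compactness, finitely many $h$ give a uniform positive lower bound over all unit $\lambda$. Lemma B.1 with $g=f$ and $V=0$, followed by rescaling, gives
$$\operatorname{Var}\langle f,Gf\rangle\ge c|\lambda|^2/m^2\qquad(m\ge m_0).$$
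Since $|\bar M_\ell|\le C|\lambda|$, it follows that
$$\mathbb E\|\Pi_\ell Gf\|^2\ge\mathbb E\langle f,Gf\rangle^2\ge\bar M_\ell^2(1+c/m^2).\tag{12}$$
By Lemma A.1(3), the form $u\mapsto\mathbb E\|\Pi_\ell Gu\|^2$ is diagonal in the harmonic degrees, with nonnegative coefficients. It is therefore at least $\bar M_\ell^2(1+c/m^2)\|\Pi_\ell u\|^2$ for every $u$.

**2. Iteration.** Put $t=N_R^{-1/2}\prod_{r\le R}\bar M_{\ell,r}$ and $L_\ell=\prod_{r\le R}(1+c/m_r^2)$. Independence of the seeds gives
$$\mathbb E\langle\Pi_\ell f_R,f_0\rangle=tE_\ell(0),\qquad E_\ell(R)\ge t^2L_\ell E_\ell(0).$$
Consequently,
$$\mathbb E\|\Pi_\ell(f_R-f_0)\|^2\ge E_\ell(0)(L_\ell t^2-2t+1)\ge E_\ell(0)(1-1/L_\ell).\tag{13}$$
Summing over $\ell=1,2$ proves the first inequality of part 1.

**3. The first generation.** The power series of $Z_s$ shows that $Z_s(\gamma)\to1$ as $s\to\infty$. By (1),
$$\mu_n(\gamma)\sim\frac{\gamma^n}{\pi_nZ_d(\gamma)}\qquad(n\to\infty).\tag{14}$$
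For $\lambda\ne0$, the largest scale with nonzero weight dominates, so $\lambda[\mu_{n-1}-\mu_1\mu_n]\ne0$ for large $n$.

Take unit zonal harmonics $f,g,h$ of degrees $1,n-1,n$ about a common pole. Their product has nonzero integral, by recurrence (15) below. Equation (11), compactness and Lemma B.1 give $\mathbb E\|Gf\|^2\ge\bar M_1^2(1+c/m)$.

As in (13), the invariant form $u\mapsto\mathbb E\|N_1^{-1/2}G_1u-u\|^2$ has coefficient at least $c/m_1$ on $H_1$. This completes part 1.

**4. Two views.** By (2),
$$\frac{\mu_2(1-\mu_4)}{\mu_1(1-\mu_2)}=\frac{\mu_2}{\mu_1}\Big(1+\frac{n_2\mu_3}{n_0\mu_1}\Big),$$
which is strictly increasing in $\gamma$. For $J\le2$, the map $\lambda\mapsto(\Delta_1,\Delta_2)$ is therefore injective, so $\max_\ell|\Delta_\ell|\ge c|\lambda|$.

Lemmas B.1 and B.2(2) now improve the factor in (12) to $1+c/m$ for at least one $\ell$ in each generation. With these improved factors, $L_1L_2\ge e^{cU_R}$. Apply (13) to the larger of $L_1$ and $L_2$. ∎

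### B.2 Proofs of the supporting lemmas

*Proof of Lemma B.1.* Let $\mathbb E_\pm$ denote expectation when the seed points have law $(1\pm h/\sqrt m)\nu$. The likelihood ratio of the entire seed has variance $(1+1/m)^m-1<4$. Cauchy–Schwarz gives
$$|\mathbb E_\pm Y-\mathbb EY|\le2\sqrt{\operatorname{Var}Y}.$$
Under all three laws, the fixed-order norms of $A_j(x)$ and $B_j(x)$ are $O_h(m^{-1/2})$. By (5),
$$Y=\text{const}+\Big\langle\psi,\sum_j\lambda_j(A_j-A_jB_j)\Big\rangle+V\Big(\sum_j\lambda_jA_j\Big)+\varrho,$$
where the mean of $|\varrho|$ is $O_h(m^{-3/2})$ under each law.

The tilts move the means of $A_j$ and $B_j$ from zero to $\pm a_j/\sqrt m$ and $\pm K_jh/\sqrt m$. A covariance of two such averages is $1/m$ times a single-point covariance, so it changes by $O_h(m^{-3/2})$. The same holds for the $V$-weighted variance of the $L^2$-valued average $\sum_j\lambda_jA_j$. Hence
$$\mathbb E_\pm Y-\mathbb EY=\pm T_1m^{-1/2}+T_2m^{-1}+O_h(m^{-3/2}).$$
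The half-difference and half-sum give the two claims. ∎

*Proof of Lemma B.2.* **Part 1.** For $h\in H_n$ with $n\ge5$, equation (11) gives $\Pi D_1=0$. Define
$$\chi_{\ell,n}(\gamma)=\int\kappa_\gamma(x,z)\,(\varphi_\ell\varphi_n)(x^\top z)\,d\nu(z),\qquad W_{\ell,n}=\lambda\big[\mu_n(\chi_{\ell,n}-\mu_\ell\mu_n)\big].$$
By the addition theorem and the Funk–Hecke formula, the average of $\langle\psi,D_2\rangle$ over an orthonormal basis of $H_n$ is
$$-\alpha_1\|\Pi_1f\|^2W_{1,n}-\alpha_2\|\Pi_2f\|^2W_{2,n}.$$
We show that this is nonzero for large $n$.

We have $\varphi_1(t)=t$, $\varphi_2(t)=(dt^2-1)/(d-1)$, and
$$(2n+d-2)\,t\varphi_n=(n+d-2)\varphi_{n+1}+n\varphi_{n-1}.\tag{15}$$
Thus $\varphi_\ell\varphi_n$ is a combination of $\varphi_{n-\ell},\dots,\varphi_{n+\ell}$ with bounded coefficients. The coefficient of $\varphi_{n-\ell}$ tends to $c_1=1/2$ for $\ell=1$, and to $c_2=d/(4(d-1))$ for $\ell=2$.

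Let $\gamma_*$ be the largest scale whose weight $\lambda_*$ is nonzero. Then (14) gives
$$W_{\ell,n}\sim\frac{c_\ell\lambda_*\gamma_*^{2n-\ell}}{\pi_n\pi_{n-\ell}Z_d(\gamma_*)^2}.$$
Both sequences are eventually nonzero, and $W_{1,n}/W_{2,n}\to0$. Every nontrivial linear combination of them is therefore eventually nonzero. Some basis element of $H_n$ is the required $h$.

**Part 2.** Let $u=\Pi_\ell f$, viewed as a homogeneous harmonic polynomial. If $\Pi_{2\ell}(u^2)=0$, then $|x|^2$ divides $u^2$. As $|x|^2$ is irreducible over $\mathbb R$, it then divides $u$. This is impossible for a nonzero harmonic polynomial.

Take $h$ to be the normalization of $\Pi_{2\ell}(u^2)$, and expand $\langle\psi,D_1\rangle$ by (11). The term with both degrees equal to $\ell$ is $\alpha_\ell\Delta_\ell\|\Pi_{2\ell}(u^2)\|$. The other terms vanish, by degree if $\ell=2$ and by parity if $\ell=1$. ∎

# C PROOF OF THEOREM 3

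We follow the expected final energy of a lineage, which is a nonnegative martingale. As in Kakutani (1948), we show that its square root loses mass at each step.

Rescale the weights as in Assumption 4.2. By Lemma A.1, there are $b,\vartheta\in[1/2,1)$ such that, for $m\ge m_0$,
$$\bar M_1^2,\ \bar M_2^2\ge b,\qquad \bar M_k^2\le\vartheta b\quad(k\notin\{1,2\}).$$
Put $\omega_r=\sum_{s\le r}\vartheta^{r-s}/m_s$. In Steps 1–4, assume $E_1(r),E_2(r)\ge p$ for $0\le r\le R$.

**1. Energy outside the task family.** Let $e_r=\mathbb E\|\Pi g_r\|^2$ and $y_r=\mathbb E\|\Pi_\perp g_r\|^2$. Lemma A.1 gives
$$e_r\ge be_{r-1},\qquad y_r\le\vartheta by_{r-1}+CN_{r-1}/m_r.$$
Since $e_{r-1}\ge2pN_{r-1}$, we obtain
$$N_r\ge pN_{r-1},\qquad y_r/e_r\le\vartheta y_{r-1}/e_{r-1}+C/m_r.$$
Thus $y_r\le C\omega_rN_r$. Next, write
$$\Pi_\perp g_r=G_{r,\infty}\Pi_\perp g_{r-1}+\Pi_\perp(G_r-G_{r,\infty})g_{r-1}.$$
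The projection $\Pi_\perp$ is bounded in supremum norm, so Lemma A.1(1) yields
$$\mathbb E\|\Pi_\perp g_r\|_\infty^2\le C\omega_rN_r.\tag{16}$$

**2. The martingale.** Define $V_R(f)=\|\Pi f\|^2$ and $V_{r-1}(f)=\mathbb EV_r(G_rf)$. These forms are invariant. Let $v_r$ be the larger coefficient of $V_r$ on $H_1$ and $H_2$, and let $w_r$ be the supremum of its other coefficients. Lemma A.1 gives
$$v_{r-1}\ge bv_r,\qquad w_{r-1}\le\vartheta bw_r+C(v_r+w_r)/m_r.$$
Use backward induction from $w_R=0$. Since the seed lengths are nondecreasing, a large $m_0$ ensures
$$w_r\le Cv_r/m_r,\qquad V_{r-1}(f)\le Cv_r\|f\|^2.\tag{17}$$
The process $Y_r=V_r(g_r)$ is a martingale. Its mean $\bar Y$ satisfies
$$p^2v_rN_{r-1}\le pv_rN_r\le\bar Y\le N_R.\tag{18}$$

**3. Loss in one step.** Call $f$ *regular at step $r$* if
$$V_{r-1}(f)>\eta v_r\|f\|^2,\qquad\|\Pi_\perp f\|_\infty\le\zeta\|f\|.$$
We claim that for each $\eta>0$, there are $\zeta,c_\eta>0$ such that every regular $f$ satisfies
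$$\mathbb E\sqrt{V_r(G_rf)}\le(1-c_\eta m_r^{-2})\sqrt{V_{r-1}(f)},\tag{19}$$
provided $m_r$ is large in terms of $\eta$.

Normalize $v_r=\|f\|=1$. Consider triples $(\lambda,V^0,f^0)$ with $|\lambda|\le\Lambda$, with $V^0=\sigma_1\Pi_1+\sigma_2\Pi_2$ for $\sigma_\ell\in[0,1]$, and with $f^0$ in the unit ball of $H_1\oplus H_2$. Those satisfying $V^0(G_\infty f^0)\ge\eta/2$ form a compact set $\mathcal K$.

On $\mathcal K$, both $\lambda$ and $\psi=2V^0G_\infty f^0$ are nonzero. Lemma B.2(1) therefore gives $h$ with $T_2\ne0$, where we take $g=0$ in Lemma B.1. By compactness, the maximum of $|T_2|$ over a fixed finite family of $h$ is bounded away from zero on $\mathcal K$.

Now take $V^0=\Pi V_r\Pi$ and $f^0=\Pi f$. By (17) and regularity, $\|V_r-V^0\|_{\rm op}\le C/m_r$ and $\|f-f^0\|_\infty\le\zeta$. Lemma A.1 then gives
$$|V_{r-1}(f)-V^0(G_{r,\infty}f^0)|\le C(\zeta+m_r^{-1/2}).$$
For small $\zeta$ and large $m_r$, the triple $(\lambda_r,V^0,f^0)$ thus lies in $\mathcal K$.

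For each fixed $h$, the quantity $T_2$ is Lipschitz in $V$ and $f$ on bounded sets, in the norms just used. The lower bound therefore persists at $(\lambda_r,V_r,f)$. By Lemma B.1, $Y=V_r(G_rf)$ has variance at least $c_\eta m_r^{-2}$.

Since $0\le Y\le C$, we have $\operatorname{Var}\sqrt Y\ge\operatorname{Var}Y/(4C)$. The identity $(\mathbb E\sqrt Y)^2=\mathbb EY-\operatorname{Var}\sqrt Y$ now proves (19).

**4. Accumulation.** Let $\mathcal B_r$ be the event that $g_{r-1}$ is not regular at step $r$. Equations (16)–(18) give
$$\mathbb E[Y_{r-1}\mathbf 1_{\mathcal B_r}]\le\eta v_rN_{r-1}+Cv_r\zeta^{-2}\,\mathbb E\|\Pi_\perp g_{r-1}\|_\infty^2\le C(\eta+\omega_r\zeta^{-2})\bar Y.$$
Given $\delta$, choose $\eta$ with $C\eta\le\delta^2/2$, and then choose $\zeta$ by Step 3. If $\omega_r$ is small in terms of $\delta$, the right side is at most $\delta^2\bar Y$. Since $\omega_r\ge1/m_r$, inequality (19) then applies as well.

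Put $\rho_r=\mathbb E\sqrt{Y_r/\bar Y}\le1$. By Cauchy–Schwarz, the event $\mathcal B_r$ contributes at most $\delta$ to $\rho_{r-1}$. Use Jensen's inequality on $\mathcal B_r$ and (19) on its complement. This gives
$$\rho_r\le\rho_{r-1}-c_\delta m_r^{-2}(\rho_{r-1}-\delta).$$
If $\omega_r$ is small enough for all $r_0<r\le R$, iteration and (18) yield
$$\mathbb E\|\Pi f_R\|\le\rho_R\le\delta+(1-\delta)e^{-c_\delta(S_R-S_{r_0})}.\tag{20}$$

**5. Conclusions.** Since $\omega_r\le C/m_1$, part 1 follows from (16) and from (20) with $r_0=0$.

For part 2, take $p=\min\{p_0,1-p_0\}/4$. If $E_\ell(r)<p$ for some $\ell\in\{1,2\}$ and $r\le R$, then
$$\mathcal D(P_r,P_0)\ge\sqrt{E_\ell(0)}-\sqrt{E_\ell(r)}\ge\sqrt p.$$
Otherwise, apply part 1 with $\delta=1/2$. Because $\|\Pi f_0\|=1$,
$$\mathcal D(P_R,P_0)\ge1-\mathbb E\|\Pi f_R\|\ge\tfrac12(1-e^{-cS_R}).$$

For part 3, $m_r\to\infty$ implies $\omega_r\to0$. Hence (20) gives $\limsup_R\mathbb E\|\Pi f_R\|\le\delta$ for every $\delta$. Together with (16) and equivalence of norms on $H_1\oplus H_2$, this proves $\mathbb E\|f_R\|_\infty\to0$.

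The SGD run samples a fixed number of tasks, so their largest supremum norm $a$ tends to zero in probability. As in Anonymous (2027, Lemma B.1), a step of size $s\ge0$ multiplies $1+|\xi|$ by at most $1+sa^2$. The final gain therefore tends to zero in probability. Predictions on $P_0$ are bounded by $C|\xi|$, so the clean risk tends to one in probability.

Finally, suppose both $|\Delta_\ell|$ are bounded away from zero. Add these closed conditions to the definition of $\mathcal K$. Lemma B.2(2) then gives $T_1\ne0$ at every point of $\mathcal K$. Step 3 yields (19) with $m_r^{-1}$ in place of $m_r^{-2}$, and Steps 4–5 are unchanged. ∎
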